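\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SubGrad}{\mathsf{SubGrad}}
\newcommand{\TSM}{\mathsf{TSM}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Truncating the Subgradient Method:\\
Tight Fixed-Dimension Complexity\\ for Non-Lipschitz Convex Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

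\begin{abstract}
The truncated subgradient method uses the known optimal value of a convex function to avoid overshooting, and it includes Polyak's step size as a limiting case. Li, Zhao, Zhu, and So proved the same complexity bound for this method as for the normalized subgradient method, without global Lipschitz continuity. We determine how far their bound can be improved and find that the two methods are far apart. Let $R$ bound the initial distance to a minimizer, let $L$ bound the subgradients within distance $R$ of it, and let the suboptimality gap be at most $\eps/2$ within distance $r$ of it. Put $N=R^2/r^2$ and $\kappa=Lr/\eps$. The known bound for reaching accuracy $\eps$ is $N\kappa^2$ iterations, while $N$ normalized steps of length $r$ suffice. For every fixed dimension $d\ge2$, all sufficiently large $N$, and all $\kappa\ge1$, we prove that the complexity of the truncated method, in the worst case over functions and subgradient selections, is
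\[
\Theta\Big(N\min\{\kappa,N^{d-2}\}\,\log^d\big(2+\kappa/N^{d-2}\big)\Big),
\]
with constants depending only on $d$. The lower bound holds for arbitrary step sizes and any average of the iterates. The upper bound holds whenever the step lengths before truncation are at least $r$, and in particular for Polyak's step size. In terms of a Lipschitz constant $G$ valid within distance $\eps/(2G)$ of the minimizer, truncation thus raises the complexity from $(GR/\eps)^2$ to $LGR^2/\eps^2$ for moderate $L$, and to $(GR/\eps)^{2d-2}$, up to logarithms, for large $L$. As a consequence, under the growth bound $f(x)-f^*\le\|x-x^*\|^p$ with $p>2$, the dimension-free complexity of Polyak's step size is $\eps^{-1+o(1)}$, against $\calO(\eps^{-2/p})$ for the normalized method.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ f(x),
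\end{equation}
where $f:\R^d\to\R$ is convex but need not be smooth or globally Lipschitz. We suppose that the minimum is attained and that its value is known, so we may take $f^*=0$. An oracle returns $f(x)$ and one subgradient $g(x)\in\partial f(x)$. The methods of interest have the form
\begin{equation}\label{eq:update}
x^{k+1}=x^k-s_ku^k,\qquad u^k=\frac{g(x^k)}{\|g(x^k)\|},
\end{equation}
and stop if they meet a minimizer. The normalized subgradient method ($\SubGrad$) uses given step lengths $s_k=\beta_k>0$. The truncated subgradient method ($\TSM$) of Asi and Duchi \cite{asi} minimizes the model $\max\{f(x^k)+\ip{g(x^k)}{x-x^k},0\}+\frac1{2\alpha_k}\|x-x^k\|^2$. With $\beta_k=\alpha_k\|g(x^k)\|$, this is \eqref{eq:update} with
\begin{equation}\label{eq:tsm}
s_k=\min\left\{\beta_k,\ \frac{f(x^k)}{\|g(x^k)\|}\right\}.
\end{equation}
We allow $\beta_k=\infty$, which gives Polyak's step size \cite{polyak69}.

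\paragraph{Background and goal.}
Li, Zhao, Zhu, and So \cite[Theorem 1 and Corollary 3(a)]{li} analyzed both methods with $\beta_k=c/\sqrt{T+1}$. They showed that the iterates stay in a ball around a minimizer $x^*$ and that, for either method, the averaged iterate $\tilde x^T$ satisfies
\begin{equation}\label{eq:li}
f(\tilde x^T)\le\frac{L\,(\|x^0-x^*\|^2/c+c)}{2\sqrt{T+1}},
\end{equation}
where $L$ is the Lipschitz constant of $f$ on a neighborhood of that ball.

For a non-Lipschitz function, $L$ can be enormous even if $f$ is tame near $x^*$. For the best iterate of $\SubGrad$ this does not matter. An argument of Shor \cite{shor}, developed by Nesterov \cite[Theorem 3.2.2]{nesterov} and Grimmer \cite[Theorem 2]{grimmer}, replaces $L$ by a Lipschitz constant on a ball of radius $\calO(1/\sqrt T)$ around $x^*$. One might expect the same for $\TSM$, which satisfies the recursion behind \eqref{eq:li} and also knows the optimal value. We show that this is false, and we determine how much of the constant $L$ is needed.

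\subsection{Tight Iteration Complexity Bounds for the Truncated Subgradient Method}

The following class records the behavior of $f$ near the minimizer separately from its behavior along the trajectory.

\begin{definition}\label{def:class}
Let $R,r,L,\eps>0$. An instance $(f,g,x^0)$ of \eqref{eq:problem} belongs to $\calF_d(R,r,L,\eps)$ if $f$ has a minimizer $x^*$, with $f(x^*)=0$, such that
\begin{enumerate}
\item[(i)] $\|x^0-x^*\|\le R$;
\item[(ii)] $f\le\eps/2$ on the closed ball $\Ball(x^*,r)$;
\item[(iii)] all subgradients of $f$ at points of $\Ball(x^*,R)$ have norm at most $L$.
\end{enumerate}
We write $T_\eps=\inf\{k\ge0:f(x^k)\le\eps\}$ and
\[
N=\frac{R^2}{r^2},\qquad \kappa=\frac{Lr}{\eps},\qquad
\calH_d(N,\kappa)=N\min\{\kappa,N^{d-2}\}\,\log^d\!\Big(2+\frac{\kappa}{N^{d-2}}\Big).
\]
\end{definition}

For each $\eps>0$, every instance of \eqref{eq:problem} lies in such a class. If $f$ is $G$-Lipschitz within distance $\eps/(2G)$ of $x^*$, we may take $r=\eps/(2G)$, and then
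\begin{equation}\label{eq:dictionary}
N=(2GR/\eps)^2,\qquad \kappa=L/(2G).
\end{equation}
So $\kappa$ compares the Lipschitz constant along the trajectory with the local one. In these terms, a bound of the form \eqref{eq:li} with $c=R$ gives $N\kappa^2$ iterations, while $\SubGrad$ with $\beta_k=r$ has $T_\eps\le N$ for every $\kappa$.

Our first result is a lower bound for $\TSM$ that no choice of step sizes can avoid.

\begin{theorem}[lower bound for $\TSM$]\label{thm:lower}
For each $d\ge2$ there are constants $c_d>0$ and $N_d\ge1$ with the following property. If $N\ge N_d$ and $\kappa\ge1$, then $\calF_d(R,r,L,\eps)$ contains an instance on which every run of $\TSM$, with any $\beta_0,\beta_1,\ldots\in(0,\infty]$, satisfies
\[
f(x)>\eps\quad\text{for all }x\in\conv\{x^0,\ldots,x^T\}
\qquad\text{whenever}\qquad T<c_d\,\calH_d(N,\kappa).
\]
The function $f$ of this instance vanishes on $\Ball(x^*,r)$ and is $L$-Lipschitz on $\R^d$.
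\end{theorem}

The instance, including its subgradient selection, is fixed before the step sizes. These may therefore be adaptive, random, or chosen with full knowledge of $f$. Our second result shows that this instance is the worst possible, up to a factor depending on $d$.

\begin{theorem}[matching upper bound for $\TSM$]\label{thm:upper}
Let $d\ge2$, $N\ge1$, and $\kappa\ge1$. Suppose that $\beta_k\in[r,\infty]$ for all $k$. Then, on every instance in $\calF_d(R,r,L,\eps)$, $\TSM$ satisfies
\[
T_\eps\le\frac{N\kappa}{2}\qquad\text{and}\qquad T_\eps\le C_d\,\calH_d(N,\kappa),
\]
where $C_d$ depends only on $d$.
\end{theorem}

Using \eqref{eq:dictionary}, and omitting factors that depend only on $d$, we obtain the following picture for $N\ge N_d$ and $\kappa\ge1$.

\begin{center}
\begin{tabular}{lll}
\toprule
Method & Iterations & Source\\
\midrule
$\SubGrad$ and $\TSM$, averaged iterate & $\calO(L^2R^2/\eps^2)$ & \cite{li}\\
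$\SubGrad$, best iterate & $\calO(G^2R^2/\eps^2)$ & \cite{nesterov,grimmer}\\
$\TSM$, best iterate, $\kappa\le N^{d-2}$ & $\Theta(LGR^2/\eps^2)$ & Theorems \ref{thm:lower}, \ref{thm:upper}\\
$\TSM$, best iterate, $\kappa\ge N^{d-2}$ & $\Theta\big((GR/\eps)^{2d-2}\log^d(2+\kappa/N^{d-2})\big)$ & Theorems \ref{thm:lower}, \ref{thm:upper}\\
\bottomrule
\end{tabular}
\end{center}

In the plane, truncation costs only a factor $\log^2(2+\kappa)$. In $\R^3$ it can square the number of iterations. For $d\ge3$, the worst case $(R/r)^{2d-2}$ even exceeds the cost $(R/r)^d$ of evaluating $f$ on a grid fine enough to meet $\Ball(x^*,r)$. These are worst-case statements over a class, and the last row requires $L/G$ to grow with $1/\eps$ when $d\ge3$. For one fixed function, the $\calO(\eps^{-2})$ bound \eqref{eq:li} remains in force.

Both theorems are proved in Section \ref{sec:proofs}.

\paragraph{Rates under growth conditions.}
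In Section \ref{sec:growth} we return to the step sizes of \cite{li}. For the best iterate of $\TSM$, the constant $L$ in \eqref{eq:li} can be lowered to the geometric mean $\sqrt{GL}$, and in general no further. We also consider functions with $f(x)\le\|x-x^*\|^p$ for some $p>2$. On this class, $\TSM$ is polynomially slower than $\SubGrad$ in every dimension $d\ge3$.

\paragraph{Proof ideas and extensions.}
The hard function is built from $d$ affine pieces. The steepest piece acts as a wall, and each of the other $d-1$ forms with it a wedge of angle about $N^{-1/2}$. Descending one wedge takes about $N$ bounces. The wedges are coupled so that every bounce in one of them forces a new descent of the next. Because all wedges share the same wall, each further dimension contributes a full factor $N$. A logarithmic potential makes this rigorous for arbitrary step sizes.

For the upper bound, we give each short stretch of the trajectory a rank, which is the number of almost pairwise obtuse vectors in the convex hull of its directions. The rank is at most $d$. Convexity forces stretches of equal and maximal rank to be close to each other, in a sense weighted by function values. A counting lemma on the real line then shows that each unit of rank costs at most a factor $N$, up to a logarithm. Section \ref{sec:variants} extends the $N^{d-1}$ lower bound to over-relaxed steps and recalls a modification that avoids it.

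\subsection{Prior Work}

The classical guarantee for Polyak's step size is $\calO(L^2R^2/\eps^2)$, and much recent work concerns its ability to adapt to better conditions. Hazan and Kakade \cite{hazan} treated smoothness and strong convexity. Orabona and D'Orazio \cite{orabona} treated H\"older smoothness and capped step sizes, and gave examples of non-convergence when $f^*$ is underestimated. He et al.\ \cite{he} added H\"older lower growth and showed that the known smooth and H\"older smooth rates are tight. Kovalev \cite{kovalev} analyzed the normalized and Polyak steps together under a generalized Lipschitz condition. The positive results in these papers control the growth of $f$ or of its subgradients at every point of the trajectory. Grimmer's bound \cite{grimmer} for $\SubGrad$ uses only the values of $f$ near $x^*$. To our knowledge, the published literature does not settle how close truncated or Polyak steps come to such a bound.

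Other negative results are of a different kind. Zamani and Glineur \cite{zamani} showed that the last iterate of Polyak's method can have error of order $T^{-1/4}$, whereas our lower bound covers all iterates and their averages. Goffin \cite{goffin} showed that the relaxation method for linear inequalities is not polynomial in the input length. We measure complexity against $R/r$ itself, in which $\SubGrad$ is quadratic.

Several ingredients of our proofs are borrowed. Lemma \ref{lem:basic} combines Shor's argument with the classical fact that a sequence which is Fej\'er monotone with respect to a ball has finite length \cite[Chapter 5]{bc}. Lemma \ref{lem:rank} adapts the standard theory of obtuse bases; obtuse cones also appear in the design of subgradient projection methods \cite{cegielski}. The product $f(x^k)\|g(x^k)\|$ in Lemma \ref{lem:rankone} is the potential that Radzik \cite{radzik} used for Newton's method in one variable. The selection in Lemma \ref{lem:count} is of Vitali type. Nesting slow processes, one per dimension, is an idea familiar from the example of Klee and Minty \cite{klee}.

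\subsection{Basic Notation}

Norms are Euclidean and logarithms are natural unless a base is shown. For a convex set $U$, we write $\cone U=\{\lambda v:\lambda\ge0,\ v\in U\}$. The notation $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $d$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Along a trajectory we put
\[
f_k=f(x^k),\qquad g_k=g(x^k),\qquad t_k=s_0+\cdots+s_{k-1},
\]
so that $t_k$ is the length of the path from $x^0$ to $x^k$.

\section{Proofs of the Complexity Bounds}\label{sec:proofs}

We first record what the ball $\Ball(x^*,r)$ implies for a single step.

\begin{lemma}[basic recursion]\label{lem:basic}
Consider an instance in $\calF_d(R,r,L,\eps)$. Any method of the form \eqref{eq:update} with $s_k>0$ satisfies
\begin{equation}\label{eq:shor}
\ip{u^k}{x^k-x^*}>r+\frac{f_k}{2\|g_k\|},\qquad
\|x^{k+1}-x^*\|^2<\|x^k-x^*\|^2-s_k\Big(2r+\frac{f_k}{\|g_k\|}-s_k\Big)
\end{equation}
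for $k<T_\eps$. For $\TSM$ and integers $0\le k<j\le T_\eps$, we also have $x^j\in\Ball(x^*,R)$ and
\begin{equation}\label{eq:length}
s_k\ge\min\{\beta_k,\eps/L\},\qquad t_j<\frac{Nr}2,\qquad t_j-t_k\le\sqrt N\,\|x^j-x^k\|.
\end{equation}
\end{lemma}

\begin{proof}
Since $f_k>\eps$, the subgradient inequality gives
\[
f_k/2>\eps/2\ge f(x^*+ru^k)\ge f_k+\|g_k\|\big(r-\ip{u^k}{x^k-x^*}\big).
\]
This is the first inequality in \eqref{eq:shor}, and the second follows by expanding the square. For $\TSM$ we have $s_k\le f_k/\|g_k\|$, so summation yields
\[
2r(t_j-t_k)<\|x^k-x^*\|^2-\|x^j-x^*\|^2.
\]
Hence the iterates stay in $\Ball(x^*,R)$, where the subgradients are bounded by $L$. The right-hand side is at most $R^2$ and also at most $2R\|x^j-x^k\|$. These facts give \eqref{eq:length}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\paragraph{The instance.}
Let $m=d-1$, suppose that $N\ge256d$, and put $\theta=32d/N\le1/8$. The construction has two parameters $Q$ and $q$, subject to
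\begin{equation}\label{eq:params}
Q\ge64d^2,\qquad 8\le q\le Q/\theta,\qquad 2Q^{d+2}q^{d-2}\le\kappa.
\end{equation}
Let $\Gamma$ be the $m\times m$ matrix with $1$ on the diagonal, $-1/4$ next to the diagonal, and $0$ elsewhere. Then $\Gamma\succeq\frac12I$ by diagonal dominance. Let $b_1,\ldots,b_m$ be the columns of $(\theta\Gamma)^{1/2}$, so that $\ip{b_i}{b_j}=\theta\Gamma_{ij}$. Write $x=(\xi,h)\in\R^m\times\R$ and $y_j=\ip{b_j}{\xi}$. Then $(y,h)$ is a system of linear coordinates on $\R^d$. Define
\[
M_j=\frac{Qq^{j-1}}r\quad(1\le j\le m),\qquad M_d=QM_m,\qquad B=Q^d,
\]
\[
F(x)=\max\big\{0,\ M_1(y_1-h),\ \ldots,\ M_m(y_m-h),\ M_dh\big\},
\]
\[
f(x)=\eps\,\psi(F(x)),\qquad\text{where}\qquad
\psi(t)=\begin{cases}t^2,&0\le t\le B,\\ 2Bt-B^2,&t\ge B.\end{cases}
\]
Number the nonzero affine pieces of $F$ by $1,\ldots,d$ in the order shown. If $F(x)>0$, the oracle returns $\eps\psi'(F(x))$ times the gradient of the first piece that attains the maximum. If $F(x)=0$, it returns $0$. Finally, define $x^0$ and $x^*$ by
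\[
x^0:\ \ y=(r,0,\ldots,0),\ h=0;\qquad\qquad x^*:\ \ y=(-3r,\ldots,-3r),\ h=-r.
\]

We check that this instance lies in $\calF_d(R,r,L,\eps)$. The function $\psi$ is convex, nondecreasing, and differentiable, so $f$ is convex and the oracle returns subgradients. The Lipschitz constant of $F$ is $M_d$, so that of $f$ is at most $2\eps BM_d=2Q^{d+2}q^{d-2}\eps/r\le L$. On $\Ball(x^*,r)$ we have $h\le0$ and $y_j-h\le-2r+r\sqrt{1+\theta}\le0$, so $f$ vanishes there. Since $\|\xi\|^2=y^\top(\theta\Gamma)^{-1}y\le2\|y\|^2/\theta$, we also have
\[
\|x^0-x^*\|^2\le32mr^2/\theta+r^2\le32dr^2/\theta=R^2.
\]

\paragraph{The dynamics.}
A step has \emph{type $j$} if the oracle uses piece $j$. A superscript $+$ denotes the value after the step. Define
\[
z_j=M_jy_j\quad(1\le j\le m),\qquad z_d=\min\{M_dh,B\},\qquad S_l=z_1+\cdots+z_l\quad(1\le l\le d).
\]

\begin{lemma}\label{lem:dynamics}
Along every run of $\TSM$ on this instance, $y\ge0$, $y_1>0$, and $h\ge0$. Moreover, the following hold.
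\begin{enumerate}
\item[(a)] A step of type $d$ leaves $z_1,\ldots,z_m$ unchanged, and $z_d^+\ge z_d/2$.
\item[(b)] Before a step of type $j\le m$, we have $z_l\le2z_j$ for all $l\le d$.
\item[(c)] Put $\omega_j=\theta q$ for $j<m$ and $\omega_m=Q$. For each step of type $j\le m$ there is $\nu\in[0,1]$ such that
\[
z_j^+=(1-\nu\theta)z_j,\qquad z_{j+1}^+\ge z_{j+1}+\tfrac14\nu\omega_jz_j,\qquad z_l^+\ge z_l\quad(l\ne j).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:tsm}, a step lowers the piece used by the oracle by at most $\psi(F)/\psi'(F)=F-\frac12\min\{F,B\}$. After the step, this piece is therefore at least $\frac12\min\{F,B\}>0$. A step of type $d$ changes only $h$, so it keeps $h$ positive and satisfies (a).

A step of type $j\le m$ has the form $x^+=x-\sigma(b_j,-1)$ with $\sigma\ge0$. It lowers $y_j-h$ by $(1+\theta)\sigma$, so $\sigma\le y_j-h$. If $h\ge0$, we can thus write $\sigma=\nu y_j$ with $\nu\in[0,1]$. The coordinates that change are
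\begin{equation}\label{eq:push}
y_j^+=(1-\nu\theta)y_j,\qquad y_{j\pm1}^+=y_{j\pm1}+\tfrac14\nu\theta y_j,\qquad h^+=h+\nu y_j,
\end{equation}
where indices outside $\{1,\ldots,m\}$ are ignored. The sign conditions follow by induction.

Before a step of type $j\le m$, we have $M_dh\le F\le z_j$. For $l\le m$, it follows that $z_l=M_l(y_l-h)+M_lh\le2F\le2z_j$. This proves (b).

All of (c) follows from \eqref{eq:push}, except for the increase of $z_d$ when $j=m$. For that we need an upper bound on $z_m$. Let $V_j=y_j+\cdots+y_m$. We claim that $M_jV_j\le Q^j$ at all times. By \eqref{eq:push}, $V_1$ never increases, which gives the case $j=1$. For $j\ge2$, the quantity $V_j$ starts at $0$ and increases only in steps of type $j-1$. After such a step, (b) and $\theta q\le Q$ give
\[
M_jV_j^+\le\sum_{l=j}^mq^{j-l}z_l+\tfrac14\theta qz_{j-1}\le(4+Q/4)z_{j-1}\le QM_{j-1}V_{j-1}.
\]
The claim follows by induction on $j$. In particular, $Qz_m\le B$.

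Now consider a step of type $m$. Before it, $z_d=M_dh\le z_m$. After it, $M_dh^+=z_d+\nu Qz_m$. Since $z_d+\nu(Q-1)z_m\le Qz_m\le B$, we get $z_d^+\ge z_d+\nu(Q-1)z_m$. This completes (c).
\end{proof}

\begin{lemma}\label{lem:potential}
If a run of $\TSM$ on this instance has a point $\bar x\in\conv\{x^0,\ldots,x^T\}$ with $f(\bar x)\le\eps$, then
\begin{equation}\label{eq:explicit}
T\ge\frac12\Big(\frac N{(32d)^2}\Big)^{d-1}\log^{d-2}(1+\theta q)\,\log^2Q.
\end{equation}
\end{lemma}

\begin{proof}
All $S_l$ are positive along the run. Define the potential
\[
\Psi=\sum_{l=1}^dA_l\log S_l,\qquad\text{where}\qquad A_d=1,\quad A_j=\frac{\log(1+\omega_j)}{32d\theta}A_{j+1}\quad(j\le m).
\]
By Lemma \ref{lem:dynamics}(a), a step of type $d$ lowers $\Psi$ by at most $\log2$.

We show that a step of type $j\le m$ does not lower $\Psi$. By Lemma \ref{lem:dynamics}(c), we have $S_l^+\ge S_l$ for $l<j$ and $S_j^+\ge(1-\nu\theta)S_j$. For $l>j$, we use $\omega_j\ge8\theta$ and the bound $S_l\le2dz_j$ from Lemma \ref{lem:dynamics}(b) to obtain
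\[
S_l^+\ge S_l+\nu\Big(\frac{\omega_j}4-\theta\Big)z_j\ge\Big(1+\frac{\nu\omega_j}{16d}\Big)S_l.
\]
Now $\log(1-\nu\theta)\ge-2\nu\theta$, and concavity gives $\log(1+\frac{\nu}{16d}\omega_j)\ge\frac\nu{16d}\log(1+\omega_j)$. Hence
\[
\Psi^+-\Psi\ge-2\nu\theta A_j+\frac\nu{16d}\log(1+\omega_j)A_{j+1}=0.
\]

At $\bar x$ we have $F\le1$ and $h\ge0$, so $z_1=M_1(y_1-h)+M_1h\le2$. Since $z_1$ is linear and $z_1(x^0)=Q>2$, there is a first index $k\in\{1,\ldots,T\}$ with $z_1(x^k)\le2$. Only steps of type $1$ lower $z_1$, so the step from $x^{k-1}$ has type $1$, and $z_1(x^{k-1})\le2/(1-\theta)\le4$. By Lemma \ref{lem:dynamics}(b), $S_l(x^{k-1})\le8d\le\sqrt Q$ for all $l$. On the other hand, $S_l(x^0)=Q$ for all $l$. Therefore
\[
T\ge(k-1)\log2\ge\Psi(x^0)-\Psi(x^{k-1})\ge\tfrac12A_1\log Q.
\]
Substituting $A_1=(32d\theta)^{-(d-1)}\log^{d-2}(1+\theta q)\log(1+Q)$ and $\theta=32d/N$ gives \eqref{eq:explicit}.
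\end{proof}

It remains to choose the parameters.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put
\[
Q_0=64d^2,\qquad\kappa_0=2Q_0^{d+2}8^{d-2},\qquad\kappa_1=2Q_0^{d+2}\theta^{-(d-2)},\qquad N_d=256d\kappa_0^2.
\]
Then $\kappa_0\le\kappa_1\asymp N^{d-2}$. Let $T$ be as in Lemma \ref{lem:potential}. The first two cases below use only $N\ge256d$.

Suppose that $\kappa\ge\kappa_1$. Let $Z=(\kappa/\kappa_1)^{1/(2d)}\ge1$, $Q=Q_0Z$, and $q=Z/\theta$. Then \eqref{eq:params} holds and $\log(2+\kappa/N^{d-2})\asymp\log(1+Z)$. By \eqref{eq:explicit},
\[
T\gtrsim N^{d-1}\log^d(1+Z)\gtrsim\calH_d(N,\kappa).
\]

Suppose next that $\kappa_0\le\kappa<\kappa_1$, which forces $d\ge3$. Let $Q=Q_0$ and $q=8(\kappa/\kappa_0)^{1/(d-2)}$. Then \eqref{eq:params} holds and $\theta q<1$, so $\log(1+\theta q)\ge\theta q/2$. By \eqref{eq:explicit} and $\kappa\lesssim N^{d-2}$,
\[
T\gtrsim N^{d-1}(\theta q)^{d-2}\asymp N\kappa\gtrsim\calH_d(N,\kappa).
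\]

Finally, suppose that $1\le\kappa<\kappa_0$, so that $\calH_d(N,\kappa)\asymp N$. The subclass $\calF_d(R,\kappa_0r,L,\eps)$ has parameters $N/\kappa_0^2\ge256d$ and $\kappa_0\kappa\ge\kappa_0$. The previous cases applied to this subclass give $T\gtrsim N$.
\end{proof}

The flatness of $f$ near $x^*$ is not the cause of the slowdown. Replacing $f$ by $\max\{f,\ \eps\|\cdot-x^*\|^2/(2R^2)\}$ gives an instance of the same class with a unique minimizer and quadratic growth. By Lemma \ref{lem:basic}, it has the same iterates up to time $T_\eps$ and the same value of $T_\eps$.

\subsection{Proof of Theorem \ref{thm:upper}}

Fix an instance and a run of $\TSM$ as in Theorem \ref{thm:upper}. By \eqref{eq:length}, each step before $T_\eps$ has length at least $\min\{r,\eps/L\}=r/\kappa$, and the total length is at most $Nr/2$. This proves the first bound,
\begin{equation}\label{eq:first}
T_\eps\le N\kappa/2.
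\end{equation}
The second bound requires a closer look at the trajectory.

A \emph{segment} is a nonempty set $J$ of consecutive indices in $\{0,\ldots,T_\eps-1\}$. Its cardinality is $|J|$, and we put
\[
\ell(J)=\sum_{j\in J}s_j,\qquad\phi(J)=\min_{j\in J}f_j,\qquad U(J)=\conv\{u^j:j\in J\}.
\]
We call $\ell(J)$ the \emph{length} of $J$, and we fix an index $a(J)\in J$ that attains $\phi(J)$. A segment is \emph{short} if $\ell(J)\le r/2$. Let $\gamma=1/(2\sqrt N)$.

\begin{lemma}\label{lem:short}
Let $J$ be a short segment.
\begin{enumerate}
\item[(a)] We have $s_j=f_j/\|g_j\|$ for all $j\in J$, and $|J|\le L\ell(J)/\phi(J)$.
\item[(b)] There is a vector $e$ with $\|e\|\le1$ and $\ip ve\ge\gamma$ for all $v\in U(J)$.
\item[(c)] For all $v\in U(J)$ and $x\in\R^d$,
\[
\ip v{x-x^{a(J)}}\le\big(\phi(J)+f(x)\big)\frac{\ell(J)}{\phi(J)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $j\in J$ we have $s_j<r\le\beta_j$, so $s_j=f_j/\|g_j\|\ge\phi(J)/L$. This gives (a). It suffices to prove (b) and (c) for $v=u^j$ with $j\in J$. Write $a=a(J)$ and note that $\|x^j-x^a\|\le\ell(J)\le r/2$. By \eqref{eq:shor}, $\ip{u^j}{x^a-x^*}\ge r/2$, so (b) holds with $e=(x^a-x^*)/R$. The subgradient inequality gives
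\[
\ip{u^j}{x-x^j}\le\frac{f(x)}{\|g_j\|}=\frac{s_jf(x)}{f_j}\le\frac{\ell(J)f(x)}{\phi(J)}.
\]
Adding $\ip{u^j}{x^j-x^a}\le\ell(J)$ proves (c).
\end{proof}

The \emph{rank} $\rk(J)$ of a short segment is the supremum of those $m$ for which there are $v_1,\ldots,v_m\in U(J)$ with
\begin{equation}\label{eq:obtuse}
\ip{v_i}{v_j}\le\frac{\gamma^2}2=\frac1{8N}\qquad\text{for all }i\ne j.
\end{equation}
The rank is monotone under inclusion, and a short segment with one index has rank one.

\begin{lemma}\label{lem:rank}
Every short segment $J$ has $\rk(J)\le d$. If $\rk(J)=d$, then $\cone U(J)$ contains a ball $\Ball(w,1)$ with $\|w\|\le\sqrt{2d}$.
\end{lemma}

\begin{proof}
Take $e$ from Lemma \ref{lem:short}(b) and define the inner product $\ip xy_e=\ip xy-\frac12\ip xe\ip ye$. Its norm satisfies $\frac12\|x\|^2\le\|x\|_e^2\le\|x\|^2$. If $v_1,\ldots,v_m\in U(J)$ satisfy \eqref{eq:obtuse}, then $\ip{v_i}{v_j}_e\le0$ for $i\ne j$.

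Apply the Gram--Schmidt process in this inner product. We claim that it produces orthonormal vectors $\hat v_1,\ldots,\hat v_m$ such that each $\hat v_k$ is a nonnegative combination of $v_1,\ldots,v_k$. If this holds for all $i<k$, then $\ip{v_k}{\hat v_i}_e\le0$ for $i<k$. So $v_k-\sum_{i<k}\ip{v_k}{\hat v_i}_e\hat v_i$ equals $v_k$ plus a nonnegative combination of $v_1,\ldots,v_{k-1}$. Its Euclidean inner product with $e$ is at least $\gamma$, so it is nonzero and can be normalized. This proves the claim, and hence $m\le d$.

If $m=d$, let $w=\sum_i\hat v_i$. Then $\|w\|\le\sqrt2\|w\|_e=\sqrt{2d}$. For $\|z\|\le1$, all coefficients in $w+z=\sum_i(1+\ip z{\hat v_i}_e)\hat v_i$ are nonnegative, so $w+z\in\cone U(J)$.
\end{proof}

We next show that segments of maximal rank cannot be far apart. Put $K=8dN$. We call two disjoint short segments $J$ and $J'$ \emph{close} if
\begin{equation}\label{eq:close}
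|t_{a(J)}-t_{a(J')}|\le K\big(\phi(J)+\phi(J')\big)\Big(\frac{\ell(J)}{\phi(J)}+\frac{\ell(J')}{\phi(J')}\Big).
\end{equation}

\begin{lemma}\label{lem:close}
The following hold.
\begin{enumerate}
\item[(a)] If $J$ and $J'$ are disjoint subsegments of a short segment $I$ and $\rk(J)=\rk(J')=\rk(I)$, then $J$ and $J'$ are close.
\item[(b)] The short segments of rank $d$ can be colored, with a number of colors depending only on $d$, so that any two disjoint segments of the same color are close.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $a,\ell,\phi$ for the data of $J$ and $a',\ell',\phi'$ for those of $J'$.

(a) By symmetry, assume that $a'<a$. Then
\[
v=\frac{x^{a'}-x^a}{t_a-t_{a'}}=\frac{\sum_{a'\le j<a}s_ju^j}{\sum_{a'\le j<a}s_j}\in U(I).
\]
Let $m=\rk(I)$ and take $v_1,\ldots,v_m\in U(J)$ satisfying \eqref{eq:obtuse}. This family cannot be extended by $v$, so $\ip{v_i}v>1/(8N)$ for some $i$. Lemma \ref{lem:short}(c) with $x=x^{a'}$ now gives $t_a-t_{a'}\le8N(\phi+\phi')\ell/\phi$, which implies \eqref{eq:close}.

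(b) Fix a finite $\frac12$-net in $\Ball(0,\sqrt{2d})$. Color $J$ by a net point $\bar w$ within distance $\frac12$ of the point $w$ in Lemma \ref{lem:rank}. Each $p\in\Ball(\bar w,\frac12)$ then has the form $\lambda v$ with $\lambda\ge0$ and $v\in U(J)$. Since $\|v\|\ge\gamma$ and $\|p\|\le2\sqrt d$, we have $\lambda\le4\sqrt{dN}$. Applying Lemma \ref{lem:short}(c) and maximizing over $p$ gives
\[
\ip{\bar w}{x^{a'}-x^a}+\tfrac12\|x^{a'}-x^a\|\le4\sqrt{dN}\,(\phi+\phi')\frac\ell\phi.
\]
If $J'$ has the same color, the same inequality holds with $J$ and $J'$ exchanged. When we add the two, the terms containing $\bar w$ cancel, and we get
\[
\|x^{a'}-x^a\|\le4\sqrt{dN}\,(\phi+\phi')\Big(\frac\ell\phi+\frac{\ell'}{\phi'}\Big).
\]
The last inequality in \eqref{eq:length} turns this into \eqref{eq:close}.
\end{proof}

The following lemma bounds the size of a pairwise close family. Both the lengths and the function values may vary over many scales, but only one logarithm appears.

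\begin{lemma}[counting lemma]\label{lem:count}
Let $P_1,\ldots,P_n\subset\R$ be intervals with disjoint interiors and lengths $\ell_i>0$. Let $p_i\in P_i$, $\phi_i>0$, and $K,D\ge1$. Suppose that, for all $i\ne k$,
\[
|p_i-p_k|\le K(\phi_i+\phi_k)\Big(\frac{\ell_i}{\phi_i}+\frac{\ell_k}{\phi_k}\Big),\qquad\frac{\ell_i}{\ell_k}\le D,\qquad\frac{\phi_i}{\phi_k}\le D.
\]
Then $n\le108K\log(2D)$.
\end{lemma}

\begin{proof}
Go through the intervals in order of nondecreasing length. Select $i$ if $|p_i-p_k|>8K\ell_i$ for every $k$ selected earlier. Distinct selected indices then satisfy
\begin{equation}\label{eq:separated}
|p_i-p_k|>8K\max\{\ell_i,\ell_k\}.
\end{equation}
Moreover, for every $j$ there is a selected $i$ with
\begin{equation}\label{eq:covered}
\ell_i\le\ell_j\qquad\text{and}\qquad P_j\subset[p_i-9K\ell_j,\ p_i+9K\ell_j].
\end{equation}
Relabel so that the selected indices are $1,\ldots,n'$ with $\phi_1\le\cdots\le\phi_{n'}$. For $i<n'$, put $\delta_i=|p_i-p_{i+1}|$ and $\chi_i=\phi_{i+1}/\phi_i$. The hypothesis and \eqref{eq:separated} give $\delta_i\le2K\chi_i\ell_i+2K\ell_{i+1}\le2K\chi_i\ell_i+\delta_i/4$. Therefore
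\begin{equation}\label{eq:delta}
8K\ell_i<\delta_i\le\tfrac83K\chi_i\ell_i,\qquad\text{and in particular}\qquad\log\chi_i>\log 3>1.
\end{equation}

For $\tau>0$, let $\mu(\tau)$ be the total length of all $P_j$ with $\ell_j\le\tau$. By \eqref{eq:covered}, $\mu(\tau)$ is at most the measure of the union of the intervals $E_i=[p_i-9K\tau,p_i+9K\tau]$ over all $i\le n'$ with $\ell_i\le\tau$. Form this union in order of decreasing $i$. Each $E_i$ adds measure at most $18K\tau$. Suppose that $i<n'$. If $\ell_{i+1}\le\tau$, then $E_{i+1}$ is already present, so $E_i$ adds at most $\delta_i$. If $\ell_{i+1}>\tau$, then $18K\tau<\frac94\delta_i$ by \eqref{eq:separated}. In both cases, \eqref{eq:delta} shows that $E_i$ adds at most $18K\min\{\tau,\chi_i\ell_i\}$. Thus
\[
\mu(\tau)\le18K\Big(\tau\,\mathbf 1_{\{\tau\ge\ell_{n'}\}}+\sum_{i<n'}\min\{\tau,\chi_i\ell_i\}\,\mathbf 1_{\{\tau\ge\ell_i\}}\Big).
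\]
Let $\bar\ell=\max_j\ell_j$. Dividing by $\tau^2$ and integrating yields
\[
\frac n2\le\sum_{j=1}^n\Big(1-\frac{\ell_j}{2\bar\ell}\Big)=\int_0^{2\bar\ell}\frac{\mu(\tau)}{\tau^2}\,d\tau\le18K\Big(\log(2D)+\sum_{i<n'}(1+\log\chi_i)\Big).
\]
By \eqref{eq:delta}, the last sum is at most $2\sum_{i<n'}\log\chi_i\le2\log D$.
\end{proof}

We now bound the cardinality of a segment by induction on its rank. The base case has no factor $N$, which is why the final exponent is $d-1$.

\begin{lemma}\label{lem:rankone}
A short segment $J$ of rank one satisfies $|J|\lesssim\log(2+L\ell(J)/\eps)$.
\end{lemma}

\begin{proof}
Since the rank is one, $\ip{u^i}{u^j}>0$ for all $i,j\in J$. Partition the unit sphere into sets of diameter at most $1$, whose number depends only on $d$. Suppose that $k<j$ are in $J$ and that $u^k$ and $u^j$ lie in the same set. Then $\ip{u^k}{u^j}\ge\frac12$, and
\[
f_k\ge f_j+\|g_j\|\sum_{i=k}^{j-1}s_i\ip{u^i}{u^j}\ge f_j+\frac{\|g_j\|}{2\|g_k\|}f_k.
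\]
Divide by $f_k$ and apply the inequality of arithmetic and geometric means. This gives $f_j\|g_j\|\le\frac12f_k\|g_k\|$. For every $j\in J$, the product $f_j\|g_j\|=f_j^2/s_j=s_j\|g_j\|^2$ lies between $\eps^2/\ell(J)$ and $\ell(J)L^2$. So each set of the partition accounts for at most $1+2\log_2(L\ell(J)/\eps)$ indices.
\end{proof}

\begin{lemma}\label{lem:induction}
Let $1\le m\le d$, and let $I$ be a segment with $\ell(I)\le\lambda$. Suppose that either
\begin{enumerate}
\item[(i)] $\lambda\le r/2$ and $\rk(I)\le m$, or
\item[(ii)] $\lambda=Nr/2$ and $m=d$.
\end{enumerate}
Then
\[
|I|\lesssim N^{m-1}\Lambda^m,\qquad\text{where}\qquad\Lambda=\log\Big(2+\frac{L\lambda}{\eps N^{m-1}}\Big).
\]
\end{lemma}

\begin{proof}
We use induction on $m$. Since $d\ge2$, the case $m=1$ is Lemma \ref{lem:rankone}. Let $m\ge2$ and put $\lambda'=\lambda/N\le r/2$. Note that $\Lambda=\log(2+L\lambda'/(\eps N^{m-2}))$ and $\Lambda\ge\log2$. By case (i) of the induction hypothesis, there is a number $W$ with
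\[
N^{m-2}\le W\lesssim N^{m-2}\Lambda^{m-1}
\]
such that every segment of length at most $\lambda'$ and rank at most $m-1$ has at most $W-1$ indices.

\emph{Decomposition.} Delete each $j\in I$ for which $(t_j,t_{j+1}]$ contains a point of $t_{\min I}+\lambda'\mathbb Z$. At most $N$ indices are deleted. The others form at most $N+1$ segments of length at most $\lambda'$. These segments are short. Their rank is at most $m$, by monotonicity in case (i) and by Lemma \ref{lem:rank} in case (ii).

From each of these segments, repeatedly cut off the smallest initial subsegment of rank $m$, and call it a \emph{block}. Stop when the remainder is empty or has rank less than $m$. Each remainder has at most $W$ indices. So does each block, since removing its last index lowers its rank. Hence
\begin{equation}\label{eq:decomposition}
|I|\le N+(N+1)W+\sum_{\text{blocks }J}|J|.
\end{equation}

\emph{Counting the blocks.} For $0<\tau\le W$, let $n(\tau)$ be the number of blocks $J$ with $|J|\ge\tau$. By Lemma \ref{lem:short}(a), such a block satisfies
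\[
\frac{\eps\tau}L\le\ell(J)\le\lambda',\qquad\eps\le\phi(J)\le\frac{L\lambda'}\tau.
\]
Both ranges have ratio $D=L\lambda'/(\eps\tau)$, and $D\ge1$ if $n(\tau)>0$. Associate with $J$ the interval $[t_{\min J},t_{1+\max J}]$, the point $t_{a(J)}$, and the weight $\phi(J)$. In case (i), the blocks are pairwise close by Lemma \ref{lem:close}(a). In case (ii), this holds within each color class of Lemma \ref{lem:close}(b). In both cases, Lemma \ref{lem:count} gives
\[
n(\tau)\lesssim N\log\Big(2+\frac{L\lambda'}{\eps\tau}\Big)\le N\Big(\Lambda+\log\frac W\tau\Big),
\]
where the last step uses $\tau\le W$ and $W\ge N^{m-2}$. Therefore
\[
\sum_{\text{blocks }J}|J|=\int_0^Wn(\tau)\,d\tau\lesssim NW(\Lambda+1).
\]
Together with \eqref{eq:decomposition}, this gives $|I|\lesssim NW\Lambda\lesssim N^{m-1}\Lambda^m$. The induction has at most $d$ stages, so all constants depend only on $d$.
\end{proof}

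\begin{proof}[Proof of Theorem \ref{thm:upper}]
The first bound is \eqref{eq:first}, and it implies the second when $\kappa\le N^{d-2}$. Suppose that $\kappa>N^{d-2}$ and $T_\eps\ge1$. By \eqref{eq:length}, the segment $I=\{0,\ldots,T_\eps-1\}$ has length at most $Nr/2$. Case (ii) of Lemma \ref{lem:induction} gives
\[
T_\eps\lesssim N^{d-1}\log^d\Big(2+\frac\kappa{2N^{d-2}}\Big)\le\calH_d(N,\kappa).\qedhere
\]
\end{proof}

\section{Rates under Growth Conditions at the Minimizer}\label{sec:growth}

We now express the results in terms of the growth of $f$ around $x^*$, which is how the local guarantees for $\SubGrad$ are stated in \cite{grimmer}.

\subsection{Local Lipschitz Growth}

The next corollary uses the step sizes of \cite{li}. It concerns the best iterate, which $\TSM$ can identify because it evaluates $f$ at every step.

\begin{corollary}[geometric mean of the two Lipschitz constants]\label{cor:mean}
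Let $f$ be convex with $f^*=f(x^*)=0$, and suppose that conditions (i) and (iii) of Definition \ref{def:class} hold. Run $\TSM$ with $\beta_k=c/\sqrt{T+1}$, where $c>0$. Let $G>0$ and
\[
\eps=\frac{\max\{\sqrt{GL}\,R,\ GR^2/c\}}{\sqrt{T+1}}.
\]
If $f(x)\le G\|x-x^*\|$ on $\Ball(x^*,\eps/(2G))$, then $\min_{0\le k\le T}f(x^k)\le\eps$.
\end{corollary}

\begin{proof}
The instance lies in $\calF_d(R,r,L,\eps)$ with $r=\eps/(2G)$. If $T_\eps\ge T+1$, then \eqref{eq:length} gives
\[
\min\{c\sqrt{T+1},\ (T+1)\eps/L\}\le t_{T+1}<GR^2/\eps.
\]
This contradicts the choice of $\eps$.
\end{proof}

For $c=R$ and $G\le L$, the error is $\sqrt{GL}\,R/\sqrt{T+1}$. Conversely, Theorem \ref{thm:lower} and \eqref{eq:dictionary} show that $T\gtrsim GLR^2/\eps^2$ iterations are necessary when $N\ge N_d$ and $1\le\kappa\le N^{d-2}$. In this range, no step size rule and no averaging scheme improves the constant $\sqrt{GL}$ by more than a factor depending on $d$.

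\subsection{Power Growth}

Suppose that
\begin{equation}\label{eq:power}
\|x^0-x^*\|\le1\qquad\text{and}\qquad0\le f(x)\le\|x-x^*\|^p\quad\text{for all }x\in\R^d.
\end{equation}
With $\beta_k=1/\sqrt{T+1}$, the best iterate of $\SubGrad$ has error at most $(T+1)^{-p/2}$ \cite[Theorem 2]{grimmer}. Its complexity is thus $\calO(\eps^{-2/p})$, with step lengths that do not depend on $p$. For $\TSM$, the dimension-free exponent stops improving at $p=2$.

\begin{corollary}[saturation at quadratic growth]\label{cor:power}
Let $p>2$.
\begin{enumerate}
\item[(a)] For each $d\ge2$ and all sufficiently small $\eps>0$, there is a convex instance on $\R^d$ satisfying \eqref{eq:power} on which $\TSM$, with any step sizes, has
\[
T_\eps\ge c_d\,\eps^{-\frac{2d-2}{p+2d-4}}.
\]
\item[(b)] On every convex instance satisfying \eqref{eq:power}, in any dimension, Polyak's step size has $T_\eps\le2^p/\eps$.
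\end{enumerate}
\end{corollary}

\begin{proof}
(a) Take $R=1$, $r=\eps^{1/(p+2d-4)}$, and $L=r^{p-1}$. Then $N=r^{-2}$ and $\kappa=r^p/\eps=N^{d-2}$. For small $\eps$, Theorem \ref{thm:lower} gives an instance with $T_\eps\ge c_dN^{d-1}$. Its function vanishes on $\Ball(x^*,r)$. Outside this ball, $f(x)\le r^{p-1}\|x-x^*\|\le\|x-x^*\|^p$.

(b) This is the usual argument under a quadratic upper bound; compare \cite{hazan,goujaud}. Let $\pi_k=\ip{u^k}{x^k-x^*}$. Convexity gives $\pi_k\ge s_k$, so
\[
\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-s_k\pi_k.
\]
In particular, $\pi_k\le1$ for all $k$. The subgradient inequality at $x^*+2\pi_ku^k$ gives $\|g_k\|\pi_k\le(2\pi_k)^p\le2^p\pi_k^2$. Hence $s_k\pi_k\ge2^{-p}f_k$, and summing over $k<T_\eps$ proves the claim.
\end{proof}

The exponent in (a) exceeds $2/p$ for every $d\ge3$ and tends to $1$ as $d\to\infty$. Therefore, for each $p>2$, the worst-case complexity of Polyak's step size over all dimensions is $\eps^{-1+o(1)}$.

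\section{Two Variants of the Step Size Rule}\label{sec:variants}

\subsection{Over-Relaxed Steps}

A natural attempt to escape Theorem \ref{thm:lower} is to allow a fixed multiple of Polyak's step. This does not remove the factor $N^{d-1}$.

\begin{corollary}\label{cor:relaxed}
Let $d\ge2$, $\rho\ge1$, $N\ge N_d$, and $\kappa\ge\rho N^{\rho d}$. Then $\calF_d(R,r,L,\eps)$ contains an instance on which every method \eqref{eq:update} with $0<s_k\le\rho f(x^k)/\|g(x^k)\|$ has $T_\eps\ge c_dN^{d-1}$.
\end{corollary}

\begin{proof}
Let $(\bar f,\bar g,x^0)$ be the instance of Theorem \ref{thm:lower} for the Lipschitz constant $\bar L=N^{d-2}\eps/r$. Put $f=\eps(\bar f/\eps)^\rho$ and $g=\rho(\bar f/\eps)^{\rho-1}\bar g$. Then $f$ is convex and has the same zero set and the same $\eps$-sublevel set as $\bar f$. On $\Ball(x^*,R)$ we have $\bar f/\eps\le\bar LR/\eps\le N^d$, so the subgradients of $f$ there have norm at most $\rho N^{d(\rho-1)}\bar L\le L$. Finally, $\rho f/\|g\|=\bar f/\|\bar g\|$ wherever $f>0$. Hence every admissible run on $f$ is a run of $\TSM$ on $\bar f$.
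\end{proof}

\subsection{Steps Bounded from Below}

The slowdown disappears if the step length has a floor of size $r$. Suppose that
\[
r\le s_k\le r+f(x^k)/\|g(x^k)\|.
\]
By \eqref{eq:shor}, each step before $T_\eps$ lowers $\|x^k-x^*\|^2$ by at least $r^2$. Hence $T_\eps\le N$ for every $d$ and $\kappa$. This observation is classical: the left endpoint is $\SubGrad$, and the right endpoint is the rule that Polyak \cite{polyak01} proposed for convex inequalities. The range also contains $s_k=\max\{r,f(x^k)/\|g(x^k)\|\}$. So, for $\beta_k=r$, replacing the minimum in \eqref{eq:tsm} by a maximum lowers the worst-case complexity from order $\calH_d(N,\kappa)$ to at most $N$.

\section{Conclusion and Discussion}

We determined the worst-case complexity of $\TSM$ on convex functions with known optimal value, up to constants depending on the dimension, for all $d\ge2$, $N\ge N_d$, and $\kappa\ge1$. For the best iterate, the bound $N\kappa^2$ obtained from \cite{li} improves to $N\kappa$. This is tight until it reaches $N^{d-1}$, beyond which the dependence on $\kappa$ is only polylogarithmic. Polyak's step size attains these bounds, and no step size rule for $\TSM$ improves their order. The Lipschitz constant along the trajectory can thus be removed from the analysis of $\SubGrad$, but not from that of $\TSM$.

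We have not optimized the constants $c_d$, $C_d$, and $N_d$, so the case in which $d$ grows with $N$ is not settled. The exact exponent under \eqref{eq:power} in a fixed dimension $d\ge3$ is also left open. Finally, our lower bound concerns methods that use one linearization at a time. It would be interesting to know how many past linearizations a truncated model must keep in order to recover the local guarantee of $\SubGrad$ up to logarithmic factors.

\end{document}
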